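# Rotation Is Relabeling: A Short Proof of the Collision Theorem for Densified One Permutation Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

*One permutation hashing* computes many hash values of a set from a single random permutation, but it can leave bins empty. Shrivastava & Li (2014a) filled these bins by "rotation". Their main theorem states that, under a uniformly random permutation, two nonempty sets then collide in any fixed bin with probability equal to their resemblance.

In this paper, we give a short, self-contained proof of that theorem. We observe that each densified hash value is the minimum, over the permuted set, of a fixed list of distinct labels. The classical symmetry argument for *minwise hashing* then applies directly. The proof needs no conditional probabilities, no case analysis of empty bins, and no earlier result on one permutation hashing. It covers every number of bins $k$ dividing the dimension $D$ and every offset $C \ge D/k$, which includes the original range $C \ge D/k+1$.

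## 1. Introduction

*Locality sensitive hashing (LSH)* (Indyk & Motwani, 1998) finds near neighbors using hash functions under which similar objects tend to collide. To use a hash function in this way, one must know its collision probability. This paper concerns the collision probability of the rotation scheme of Shrivastava & Li (2014a).

### 1.1. Minwise Hashing

The *resemblance* of nonempty sets $S_1, S_2 \subseteq \Omega = \{0,1,\dots,D-1\}$ is

$$R = \frac{|S_1\cap S_2|}{|S_1\cup S_2|}.$$

Minwise hashing (Broder, 1997; Broder et al., 1998) draws a uniformly random permutation $\pi$ of $\Omega$ and maps $S$ to $\min\pi(S)$. Two sets collide exactly when the first element of their union belongs to both, and by symmetry this has probability $R$.

### 1.2. One Permutation Hashing with Rotation

To get $k$ hash values from one permutation, Li et al. (2012) cut the permuted space into $k$ bins and kept one minimum per bin. Shrivastava & Li (2014a) let each empty bin copy from the next nonempty bin in circular order, adding an offset $C$ for each step taken. Their Theorem 1 says that the collision probability is again $R$.

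Other filling rules followed (Shrivastava & Li, 2014b; Shrivastava, 2017). Mai et al. (2019) treated the more general question of which filling rules yield the LSH property, and gave a necessary and sufficient condition.

### 1.3. Sketches Defined by Minima

Dahlgaard et al. (2017) and Ertl (2017) designed different sketches, in which each coordinate is by construction a minimum over the whole set. In particular, Ertl minimizes an integer offset plus a fractional part, both random. Such sketches inherit the collision argument of minwise hashing. They were proposed as replacements for densification, and Ertl lists it as a drawback of densified sketches that they cannot be merged into the sketch of a union.

### 1.4. Limitation of the Bin-by-Bin Analysis

The argument for rotation, as its authors describe it (Shrivastava & Li, 2014b, Section 2), splits on whether a bin is empty for both sets. If it is not, one invokes a conditional collision formula of Li et al. (2012). If it is, one passes to the nearest bin on the right that is not, and transfers the formula from there. The analysis therefore has to follow two random patterns of empty bins at once.

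### 1.5. Our Proposal: Add the Offsets First

The algorithm takes minima and then adds offsets. For the analysis, we reverse the order. We attach to every position the offset it would receive if it were selected, and then take one minimum over the whole set. These labels depend on neither the set nor the permutation, and an empty bin just contributes nothing to the minimum. Thus the rotation scheme, unchanged, is already a sketch of the kind in Section 1.3.

Our contribution is this reformulation, identity (4) below. The symmetry argument that follows it is Broder's. Three further ideas are related. Shrivastava (2017, footnote 1) noted that offsets can be dropped if absolute positions are stored. Moving to the next occupied point of a circle is familiar from consistent hashing (Karger et al., 1997; Stoica et al., 2001). C-MinHash (Li & Li, 2022) also uses circular shifts, but it shifts the arguments of a permutation rather than its values, which gives a different scheme.

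## 2. Our Proposed Proof

Figure 1 shows the idea on the example of Shrivastava & Li (2014a).

| Bin | 5 | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|---|
| Positions | 20–23 | 0–3 | 4–7 | 8–11 | 12–15 | 16–19 |
| Labels start at | $0$ | $C$ | $2C$ | $3C$ | $4C$ | $5C$ |
| $\pi(S_1)$ | **21**, 22 | | 5, 7 | | 14, 15 | 16, 18 |
| $\pi(S_2)$ | | | **5**, 6 | | 12, 14 | 16, 17 |

*Figure 1.* **Rotation as relabeling**, for $D=24$, $k=6$ and bin $j=5$. The bins are listed circularly from bin 5, and labels increase by one within each bin. The bold positions carry the smallest labels of the two sets, namely $1$ and $2C+1$. These are also the values that rotation puts in bin 5.

We first recall the scheme. Let $k$ divide $D$, as in the original paper, and put $m=D/k$. For $0\le j<k$, bin $j$ is $\{jm,\dots,jm+m-1\}$. For nonempty $S\subseteq\Omega$, define

$$OPH_j(\pi(S))=\min\{\,r : 0\le r<m,\ \ jm+r\in\pi(S)\,\}, \tag{1}$$

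with the value $E$ ("empty") if there is no such $r$. The densified hash value is

$$\mathcal H_j(\pi(S)) = OPH_{(j+t)\bmod k}(\pi(S)) + tC, \tag{2}$$

where $t\ge0$ is the least integer with $OPH_{(j+t)\bmod k}(\pi(S))\ne E$. This is definition (5)–(6) of Shrivastava & Li (2014a), whose first branch is the case $t=0$. The scheme is undefined for the empty set.

**Theorem 1** (Shrivastava & Li, 2014a). *Let $S_1,S_2\subseteq\Omega$ be nonempty, let $k$ divide $D$, let $C\ge D/k$, and let $\pi$ be a uniformly random permutation of $\Omega$. For every $0\le j<k$,*

$$\mathbf{Pr}\big(\mathcal H_j(\pi(S_1))=\mathcal H_j(\pi(S_2))\big)=R. \tag{3}$$

**Proof.** For $0\le t<k$ and $0\le r<m$, give position $r$ of bin $(j+t)\bmod k$ the label $tC+r$. Write $\ell_j(y)$ for the label of $y\in\Omega$. Since $0\le r<C$, the labels increase strictly in the lexicographic order of $(t,r)$. So they are distinct, and the smallest label on $\pi(S)$ is found by taking the least occupied $t$ and then the least occupied $r$ in that bin. This is exactly the rule (1)–(2). Hence, for every nonempty $S$,

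$$\mathcal H_j(\pi(S))=\min_{x\in S}\ \ell_j(\pi(x)). \tag{4}$$

Let $X_j$ be the unique $x\in S_1\cup S_2$ minimizing $\ell_j(\pi(x))$. By (4), the hash value of $S_i$ equals $\ell_j(\pi(X_j))$ if $X_j\in S_i$, and is larger otherwise. At least one of the two sets contains $X_j$, so they collide if and only if $X_j\in S_1\cap S_2$.

For $u,v\in S_1\cup S_2$, exchanging the values $\pi(u)$ and $\pi(v)$ is a bijection from the permutations with $X_j=u$ to those with $X_j=v$. Thus $X_j$ is uniform on $S_1\cup S_2$, and it lies in $S_1\cap S_2$ with probability $R$. $\square$

## 3. Resemblance Estimation

The proof of Theorem 1 is complete. This section records two further consequences of (4), under the same assumptions.

First, for every permutation $\pi$,

$$\mathcal H_j(\pi(S_1\cup S_2))=\min\big\{\mathcal H_j(\pi(S_1)),\ \mathcal H_j(\pi(S_2))\big\}.$$

So rotation sketches, with their offsets retained, can be merged after densification by a coordinatewise minimum.

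Second, consider the estimator of Shrivastava & Li (2014a),

$$\hat R=\frac1k\sum_{j=0}^{k-1}1\{\mathcal H_j(\pi(S_1))=\mathcal H_j(\pi(S_2))\},$$

which is unbiased by Theorem 1. Shrivastava & Li (2014b, Theorem 2) computed its variance from three lemmas and the distribution of the number of empty bins. The elements $X_j$ give the variance directly, in terms of a single sum.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose $f=|S_1\cup S_2|\ge2$, and put $q_s=\binom{sm}{f}\big/\binom Df$. Then*

$$\mathrm{Var}(\hat R)=R(1-R)\,\frac{fp-1}{f-1},\qquad\text{where}\quad p=\frac1k\Big(1+2\sum_{s=1}^{k-1}q_s\Big). \tag{5}$$

**Proof.** The set $T=\pi(S_1\cup S_2)$ is a uniformly random $f$-subset of $\Omega$. Take $i\neq j$ and let $s=(j-i)\bmod k$. Cut the circle of positions into an arc $A$ of length $sm$ starting at $im$ and an arc $B$ of length $(k-s)m$ starting at $jm$. The labels $\ell_i$ increase along $A$ and then $B$, while the labels $\ell_j$ increase along $B$ and then $A$. Hence $X_i=X_j$ exactly when $T\subseteq A$ or $T\subseteq B$, which has probability $q_s+q_{k-s}$. The average of $\mathbf{Pr}(X_i=X_j)$ over all $k^2$ pairs, including those with $i=j$, is therefore $p$.

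Given $T$, the positions $\pi(X_i)$ and $\pi(X_j)$ are fixed, and $\pi$ restricts to a uniform bijection from $S_1\cup S_2$ to $T$. If these two positions coincide, bins $i$ and $j$ both collide with probability $R$. Otherwise $(X_i,X_j)$ is a uniform pair of distinct elements, and both bins collide with probability $R(fR-1)/(f-1)$. Averaging over the pairs gives

$$\mathbf{E}(\hat R^2)=pR+(1-p)R\,\frac{fR-1}{f-1}.$$

Subtracting $R^2$ yields (5). $\square$

## 4. Reduction in Proof Steps

The main text of Shrivastava & Li (2014a) states Theorem 1 without a proof. Our comparison therefore uses the authors' outline in Shrivastava & Li (2014b, Section 2). Table 1 lists what is needed to carry out that outline. We make no line-by-line comparison with the proof of Mai et al. (2019), whose result concerns general filling rules.

*Table 1.* Steps of the bin-by-bin argument and their counterparts in Section 2.

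| Bin-by-bin argument | Section 2 |
|---|---|
| Prove the collision formula conditional on the bin meeting the union | One unconditional exchange of two values |
| Exclude false collisions when exactly one set has to borrow | The labels are distinct |
| When both sets borrow, locate the next bin meeting the union and repeat that check there | Not needed |
| Justify the formula at that random bin, given that the bins before it are empty | Not needed |
| Recombine the cases by total probability | Not needed |

For $k=1$, Theorem 1 is the collision formula of minwise hashing, so any self-contained proof must establish at least that formula. The proof in Section 2 consists of the usual argument for that special case and one deterministic identity.

## 5. Conclusion

Each coordinate of the rotation sketch is a minwise hash under a fixed relabeling of the positions. With this observation, the collision theorem of Shrivastava and Li follows at full strength from the symmetry of a uniform permutation. The same observation shows how to merge the sketches and shortens the calculation of the estimator's variance.
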